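\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A short convergence proof for the Sakawa-Shindo algorithm with state delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantees obtained by Katz, Cal\`a Campana and Giordano for the Sakawa-Shindo algorithm with finitely many discrete state delays. The setting is theirs: smooth data of linear growth, a compact convex control set, a Hamiltonian that is convex in the control for every value of the co-state, and exact continuous-time iterations. If the penalty matrices are large enough, the algorithm stops after finitely many iterations. If they are also bounded, the iterates are asymptotically first-order optimal and every weak cluster point satisfies the minimum principle. The last statement contains their three results on limit controls, and requires neither a grid nor a quadratic cost. The proof never compares two co-states.
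\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{terative} methods based on the Pontryagin Minimum Principle (PMP) improve a control by minimising a Hamiltonian pointwise in time. The method of Sakawa and Shindo \cite{SS} secures descent by penalising the change of control. It was analysed further in \cite{Bonnans} and, for stochastic systems, in \cite{BGS}. Katz, Cal\`a Campana and Giordano \cite{KCG} adapted it to time-delay systems (TDSs). For their extended Sakawa-Shindo algorithm (ESSA), with large and bounded penalties, they established finite termination, asymptotic first-order optimality, and first-order optimality of limit controls in three cases: pointwise convergent iterates, iterates that are constant on the cells of a grid, and control-affine dynamics with a quadratic control cost.

Their proof is the only one we know for the delayed problem. After the descent estimate, it follows the co-state along the iterations. This takes a stability estimate for the co-state equation, propagated backwards one interval at a time. Weak limits require, in addition, compactness of the co-states, identification of the equation solved by their limit, and a term-by-term limit in a variational inequality.

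Here, we remove all of these steps. We keep the smoothness, growth and convexity assumptions of \cite{KCG}, and its conditions on the penalties (Sections~\ref{sec:problem} and~\ref{sec:essa}). The proof (Section~\ref{sec:proof}) rests on two observations. First, an iteration certifies approximate optimality of the \emph{old} control, whose co-state is the one it uses. Second, approximate optimality can be written as an inequality between \emph{costs}, by perturbing the control away from a competitor, and this inequality passes to weak limits by lower semicontinuity. One limit argument then replaces the three cases and covers every weak cluster point. Two examples clarify the hypotheses (Section~\ref{sec:examples}).

The underlying tools are classical. Increment formulas for the cost go back to Rozonoer \cite{Rozonoer}, and our descent estimate is the computation of \cite{SS,KCG}; see also \cite[Lemma~1.12]{SethiSiska}. Convex mixtures of dynamics and costs come from relaxed control, which has long been used to study cluster points of algorithms \cite{WP}. Their first variation appears, e.g., in \cite[Proposition~3.1]{HWJE}; we also allow a negative weight. We measure optimality by the Frank-Wolfe gap \cite{FW}.

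\textbf{Notation.} The Euclidean and induced norms are written $\|\cdot\|$, the $L^2([t_0,T])$ norm $\|\cdot\|_2$, and the supremum norm $\|\cdot\|_\infty$. Weak convergence in $L^2$ is written $\rightharpoonup$, and $P_U$ is the Euclidean projection onto $U$. Gradients are columns. Integrals without limits are over $t\in[t_0,T]$, and we often omit the argument $t$.

\section{The Delayed Optimal Control Problem}\label{sec:problem}

Fix $t_0<T$, delays $0=h_0<h_1<\dots<h_k=h$, a continuous history $\phi\colon[-h,0]\to\R^n$ and a nonempty compact convex set $U\subset\R^m$. Let $\cU$ be the set of measurable maps $[t_0,T]\to U$. For a path $x\colon[t_0-h,T]\to\R^n$, the corresponding capital letter denotes
\[
X(t)=(x(t-h_0),\dots,x(t-h_k)).
\]
A generic point of $\R^{(k+1)n}$ is $X=(x_0,\dots,x_k)$. The state $x^u$ of a control $u\in\cU$ solves
\begin{equation}\label{eq:state}
\dot x(t)=f(t,X(t),u(t)),\qquad x(t_0+\cdot)=\phi \ \text{ on } [-h,0],
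\end{equation}
and the goal is to minimise $J(u)=\int\ell(t,X^u,u)$ over $\cU$.

\begin{assumption}\label{as:smooth}
The functions $f$ and $\ell$ are measurable in $t$ and of class $C^2$ in $(X,u)$. For some nonnegative $\mu\in L^2([t_0,T])$, they and their first and second partial derivatives in $x_0,\dots,x_k,u$ have norm at most $\mu(t)(1+\|X\|)$ whenever $u\in U$.
\end{assumption}

\section{The ESSA and its Guarantees}\label{sec:essa}

The Hamiltonian is $H(t,X,u,\lambda)=\ell(t,X,u)+\lambda^\top f(t,X,u)$ for $t\le T$, and $H=0$ for $t>T$.

\begin{assumption}\label{as:convex}
For some matrix $R\succeq0$, we have $H_{uu}(t,X,u,\lambda)\succeq R$ on $[t_0,T]\times\R^{(k+1)n}\times\R^m\times\R^n$.
\end{assumption}

Let $r\ge0$ be the smallest eigenvalue of $R$. The co-state $\lambda^u$ of $u\in\cU$ solves
\begin{equation}\label{eq:costate}
\dot\lambda(t)=-\sum_{j=0}^kH_{x_j}(\cdot,X^u,u,\lambda)\big|_{t+h_j},\qquad \lambda(t)=0\ \text{ for } t\ge T.
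\end{equation}
Set
\[
g^u=H_u(\cdot,X^u,u,\lambda^u),\qquad \rho(u)=\|u-P_U(u-g^u)\|_2 .
\]
A control is \emph{first-order optimal} if $\rho(u)=0$, that is, if $(g^u)^\top(v-u)\ge0$ for all $v\in U$, a.e. This holds whenever $u$ satisfies the PMP condition
\begin{equation}\label{eq:pmp}
H(X^u,u,\lambda^u)=\min_{v\in U}H(X^u,v,\lambda^u)\quad\text{a.e. in }[t_0,T].
\end{equation}

We recall the algorithm of \cite{KCG}, writing $x^i$ and $\lambda^i$ for the state and co-state of $u^i$, and $\Delta^i=u^i-u^{i-1}$.

\textbf{Step 0:} Fix $u^0\in\cU$, a diagonal matrix $C^1\succ0$ and a tolerance $\eta>0$. Start with $i=1$.

\textbf{Step 1:} Obtain $\lambda^{i-1}$ from \eqref{eq:costate}.

\textbf{Step 2:} Find $u^i\in\cU$, together with its state $x^i$, such that for a.e.\ $t$ the value $u^i(t)$ minimises over $v\in U$
\begin{equation}\label{eq:step}
H(X^i,v,\lambda^{i-1})+(v-u^{i-1})^\top C^i(v-u^{i-1}).
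\end{equation}

\textbf{Step 3:} Stop if $\|\Delta^i\|_2^2\le\eta$. If this test fails and $J(u^i)\ge J(u^{i-1})$, reject $u^i$, enlarge the diagonal of $C^i$ and repeat Step~2. In the remaining case, put $C^{i+1}=C^i$ and return to Step~1 with $i+1$ in place of $i$.

The smallest eigenvalue $\varepsilon_i$ of $C^i$ is thus non-decreasing in $i$. Statements about $i\to\infty$ concern the sequence generated by Steps~1 and~2, with non-decreasing $\varepsilon_i$, when the iteration is never stopped.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, there is $M>0$, depending only on the problem data, such that the following hold with $\xi_i=2\varepsilon_i+r/2-M$.
\begin{enumerate}
\item[(a)] Every execution of Step~2 gives $J(u^i)-J(u^{i-1})\le-\xi_i\|\Delta^i\|_2^2$.
\item[(b)] If $\xi_1>0$, then $J(u^i)$ is non-increasing and convergent, and $\|\Delta^i\|_2\to0$. The ESSA stops after failing the stopping test at most $\lfloor(J(u^0)-J_*)/(\xi_1\eta)\rfloor$ times, where $J_*$ is any lower bound for $J$ on $\cU$.
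\item[(c)] If $\xi_1>0$ and $C^i\preceq\gamma I$ for some $\gamma$ and all $i$, then $\rho(u^i)\to0$.
\item[(d)] Under the hypotheses of (c), $\{u^i\}$ has a weakly convergent subsequence. The limit $\bar u$ of any such subsequence lies in $\cU$ and satisfies \eqref{eq:pmp}; in particular, $\rho(\bar u)=0$.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (c) are Proposition~5, Corollary~3 and Proposition~6 of \cite{KCG}. The condition $\xi_1>0$ enters the last of these through its use of Corollary~3, and cannot be omitted (Section~\ref{sec:examples}). Part (d) implies Corollaries~5 and~6 and Proposition~7 of \cite{KCG}; see Corollary~\ref{cor:cases}.

\section{Proof of the Guarantees}\label{sec:proof}

We begin with the standard existence and comparison result for TDSs.

\begin{proposition}\label{prop:tds}
Let $F(t,X)$ be measurable in $t$ and $C^1$ in $X$, with $\|F\|,\|F_X\|\le\nu(t)(1+\|X\|)$ for an integrable $\nu$. Then $\dot y=F(t,Y)$ has a unique absolutely continuous solution on $[t_0,T]$ with history $\phi$, and $\|y\|_\infty\le c$. If $\tilde F$ satisfies the same hypotheses and $\tilde y$ is the corresponding solution, then
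\begin{equation}\label{eq:compare}
\|\tilde y-y\|_\infty\le c\max_{t\in[t_0,T]}\Big\|\int_{t_0}^t(\tilde F-F)(\tau,Y(\tau))\,\mathrm d\tau\Big\|.
\end{equation}
Here $c$ depends only on $k$, $\|\phi\|_\infty$ and $\int\nu$.
\end{proposition}

\begin{proof}
On successive intervals of length $h_1$ the delayed arguments are known. The equation is then an ordinary differential equation with integrable linear-growth and local Lipschitz bounds, so Carath\'eodory's theorem \cite[Section~I.5]{Hale} gives a unique solution on the whole interval.

Suppose that a continuous path $z$ satisfies $\|z(t)\|\le\alpha$ for $t\le t_0$ and $\|z(t)\|\le\alpha+\int_{t_0}^t\beta\|Z\|$ for $t\ge t_0$, with $\beta\ge0$ integrable. Gr\"onwall's inequality, applied to $\max_{\tau\le t}\|z(\tau)\|$, gives $\|z\|_\infty\le\alpha\exp(\sqrt{k+1}\int\beta)$. The choice $z=y$, $\alpha=\|\phi\|_\infty+\int\nu$, $\beta=\nu$ bounds $y$, and likewise $\tilde y$. For $z=\tilde y-y$ we then have $\|\dot z-(\tilde F-F)(t,Y)\|\le c\nu\|Z\|$. Taking $\beta=c\nu$, and $\alpha$ equal to the maximum in \eqref{eq:compare}, completes the proof.
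\end{proof}

From now on, $c$ denotes constants that depend only on the problem data. For $u,w\in\cU$ and $s\in[-1,1]$, define a \emph{mixed state} $y$, with history $\phi$, and a \emph{mixed cost} by
\begin{equation}\label{eq:mixed}
\dot y=(1-s)f(Y,u)+sf(Y,w),\qquad J_s(u,w)=\int\big[(1-s)\ell(Y,u)+s\ell(Y,w)\big].
\end{equation}
They equal $x^u$ and $J(u)$ for $s=0$, and $x^w$ and $J(w)$ for $s=1$.

Proposition~\ref{prop:tds} applies to \eqref{eq:mixed} with $\nu=c\mu$. After reversing time it also applies to \eqref{eq:costate}, which becomes an affine TDS with zero history and coefficients bounded by a sum of reflected translates of $c\mu$. Hence mixed states and co-states exist and are uniformly bounded. Fix a ball $B$ containing all the vectors $Y(t)$. We shall repeatedly use the following consequence of Assumption~\ref{as:smooth}:
\begin{quote}
on the convex set $B\times U$, the functions $f$, $\ell$ and $H(t,\cdot,\cdot,\lambda^u(t))$, and their first two derivatives, are bounded by $c\mu(t)$.
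\end{quote}
In particular, $J$ is bounded on $\cU$.

The next proposition is the only further use of the co-state equation. Put
\[
E(u,w)=\int\big[H(X^u,w,\lambda^u)-H(X^u,u,\lambda^u)\big].
\]

\begin{proposition}\label{prop:increment}
For $u,w\in\cU$ and $s\in[-1,1]$, let $y$ be the mixed state and $\delta=\|y-x^u\|_\infty$. Then
\begin{gather}
\delta\le c|s|\,\|w-u\|_2,\label{eq:delta}\\
\Big|J_s(u,w)-J(u)-s\int\big[H(Y,w,\lambda^u)-H(Y,u,\lambda^u)\big]\Big|\le c\delta^2,\label{eq:increment}\\
|J_s(u,w)-J(u)-sE(u,w)|\le c|s|\delta\le cs^2.\label{eq:slope}
\end{gather}
\end{proposition}

\begin{proof}
Along $X^u$, the right-hand sides of \eqref{eq:mixed} and \eqref{eq:state} differ by at most $c|s|\mu\|w-u\|$. So \eqref{eq:compare} and the Cauchy-Schwarz inequality give \eqref{eq:delta}.

Let $z=y-x^u$ and $\lambda=\lambda^u$. Integrate by parts, insert \eqref{eq:costate} and shift the $j$th term by $h_j$. Since $\lambda(T)=0$, $z=0$ up to $t_0$ and $H=0$ after $T$, we get
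\[
\int\lambda^\top\dot z=-\int\dot\lambda^\top z=\int H_X(X^u,u,\lambda)^\top Z .
\]
By the definition of $H$, the expression inside the modulus in \eqref{eq:increment} is therefore
\[
\int\big[H(Y,u,\lambda)-H(X^u,u,\lambda)-\lambda^\top\dot z\big]
=\int\big[H(X^u+Z,u,\lambda)-H(X^u,u,\lambda)-H_X(X^u,u,\lambda)^\top Z\big].
\]
The last integrand is a Taylor remainder of modulus at most $c\mu\delta^2$, which proves \eqref{eq:increment}. Replacing $Y$ by $X^u$ changes the integral in \eqref{eq:increment} by at most $c\delta$. As $\delta\le c|s|$ by \eqref{eq:delta}, we obtain \eqref{eq:slope}.
\end{proof}

We need just one fact about Step~2. The gradient of \eqref{eq:step} at its minimiser,
$q^i=H_u(X^i,u^i,\lambda^{i-1})+2C^i\Delta^i$, satisfies a.e.
\begin{equation}\label{eq:vi}
(q^i)^\top(u^i-v)\le0\quad\text{for all }v\in U.
\end{equation}
Testing it with the old control yields descent and termination.

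\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By Assumption~\ref{as:convex} and \eqref{eq:vi} with $v=u^{i-1}(t)$,
\[
H(X^i,u^i,\lambda^{i-1})-H(X^i,u^{i-1},\lambda^{i-1})
\le(q^i-2C^i\Delta^i)^\top\Delta^i-\tfrac r2\|\Delta^i\|^2
\le-\big(2\varepsilon_i+\tfrac r2\big)\|\Delta^i\|^2 .
\]
Now \eqref{eq:delta} and \eqref{eq:increment}, with $(u,w,s)=(u^{i-1},u^i,1)$, give (a).

If $\xi_1>0$, then $\xi_i\ge\xi_1>0$, so Step~3 rejects no control and the bounded sequence $J(u^i)$ is non-increasing. Summing (a) gives $\xi_1\sum_i\|\Delta^i\|_2^2\le J(u^0)-J_*$. Each failed stopping test contributes more than $\xi_1\eta$ to the left-hand side, and (b) follows.
\end{proof}

Testing \eqref{eq:vi} with an arbitrary control bounds the gap
\[
\theta(u)=\sup_{w\in\cU}\int(g^u)^\top(u-w)\ \ge0
\]
at $u=u^{i-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $g=g^{u^{i-1}}=H_u(X^{i-1},u^{i-1},\lambda^{i-1})$. Since $g$ and $q^i$ contain the same co-state, the mean value theorem and \eqref{eq:delta} give, pointwise,
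\[
\|g-q^i\|\le c\mu\big(\|\Delta^i\|_2+\|\Delta^i\|\big)+2\gamma\|\Delta^i\| .
\]
For $w\in\cU$, \eqref{eq:vi} implies
\[
g^\top(u^{i-1}-w)\le-g^\top\Delta^i+(g-q^i)^\top(u^i-w)\le c\mu\|\Delta^i\|+\operatorname{diam}(U)\,\|g-q^i\|.
\]
Integrating, $\theta(u^{i-1})\le c(1+\gamma)\|\Delta^i\|_2$, so $\theta(u^i)\to0$ by (b). Finally, for any $u\in\cU$ the control $p=P_U(u-g^u)$ satisfies $(u-g^u-p)^\top(u-p)\le0$, that is, $\|u-p\|^2\le(g^u)^\top(u-p)$. Hence $\rho(u)^2\le\theta(u)$.
\end{proof}

For the passage to the limit, we check that the usual lower semicontinuity argument remains valid for negative $s$.

\begin{proposition}\label{prop:lsc}
Let $u^i\rightharpoonup\bar u$ in $\cU$, and fix $w\in\cU$ and $s\in[-1,1]$. Then the mixed states $y^i$ of $(u^i,w)$ converge uniformly to the mixed state $y$ of $(\bar u,w)$, and $J_s(\bar u,w)\le\liminf_i J_s(u^i,w)$.
\end{proposition}

\begin{proof}
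For each $e\in\R^m$, the function $\lambda\mapsto e^\top H_{uu}e$ is affine and nonnegative on $\R^n$, hence constant. Thus $f$ is affine in $u$ and $\ell$ is convex in $u$.

The integrals in \eqref{eq:compare}, for $\tilde y=y^i$, are therefore $(1-s)\int_{t_0}^tf_u(Y,\bar u)(u^i-\bar u)$. They tend to zero for each $t$ by weak convergence. Their integrands are bounded by $c\mu$, so they are equicontinuous and tend to zero uniformly. Hence $\|y^i-y\|_\infty\to0$, and
\[
J_s(u^i,w)=\int\big[(1-s)\ell(Y,u^i)+s\ell(Y,w)\big]+o(1).
\]
As a function of $u^i\in\cU$, this integral is $L^2$-continuous, and it is convex because $1-s\ge0$. It is thus weakly lower semicontinuous.
\end{proof}

Lower semicontinuity preserves upper bounds on costs. A small gap provides such a bound when $s$ is negative.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
The set $\cU$ is bounded, closed and convex in $L^2$, hence weakly sequentially compact. Consider any subsequence, not relabelled, with $u^i\rightharpoonup\bar u\in\cU$. By convexity of $H$ in $u$,
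\begin{equation}\label{eq:gap}
E(u^i,w)\ge-\theta(u^i)\quad\text{for all }w\in\cU,
\end{equation}
and we have shown that $\theta(u^i)\to0$. Apply \eqref{eq:slope} with $(u,w,s)=(u^i,\bar u,1)$, and Proposition~\ref{prop:lsc} with $s=0$:
\[
J(u^i)\le J(\bar u)+\theta(u^i)+c\|x^i-x^{\bar u}\|_\infty=J(\bar u)+o(1).
\]
Now fix $w\in\cU$ and $s\in[-1,0)$. By \eqref{eq:slope} and \eqref{eq:gap}, $J_s(u^i,w)\le J(u^i)+\theta(u^i)+cs^2$. Using \eqref{eq:slope} at $\bar u$ and Proposition~\ref{prop:lsc}, we conclude that
\[
J(\bar u)+sE(\bar u,w)-cs^2\le J_s(\bar u,w)\le\liminf_iJ_s(u^i,w)\le J(\bar u)+cs^2 .
\]
Thus $E(\bar u,w)\ge-2c|s|$, and letting $s\uparrow0$ gives $E(\bar u,w)\ge0$.

Given $v\in U$, take $w=v$ on the set where $H(X^{\bar u},v,\lambda^{\bar u})<H(X^{\bar u},\bar u,\lambda^{\bar u})$, and $w=\bar u$ elsewhere. Since $E(\bar u,w)\ge0$, this set is null. Letting $v$ run through a countable dense subset of $U$ proves \eqref{eq:pmp}.
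\end{proof}

The theorem is proved. The three cases treated in \cite{KCG} follow at once.

\begin{corollary}\label{cor:cases}
Assume the hypotheses of Theorem~\ref{thm:main}(c).
\begin{enumerate}
\item[(i)] If a subsequence of $\{u^i\}$ converges a.e.\ to $\bar u$, then $\rho(\bar u)=0$.
\item[(ii)] If all $u^i$ are constant on the cells of a fixed finite grid, a subsequence converges a.e.\ to a control $\bar u$ of the same form, with $\rho(\bar u)=0$.
\item[(iii)] If $f=f_0(t,X)+G(t,X)u$ and $\ell=\ell_0(t,X)+u^\top Q(t)u$, a subsequence converges weakly to some $\bar u\in\cU$ with $\rho(\bar u)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Bounded a.e.\ convergence implies weak convergence, so (d) gives (i). On a grid with $N$ cells the controls form the compact set $U^N$, so (i) gives (ii). Statement (iii) is a special case of (d).
\end{proof}

\begin{remark}
The side estimates in \cite[Proposition~4, Corollaries~2 and~4]{KCG} also follow from (a). Boundedness of $J$ and $U$ gives $\varepsilon_i\|\Delta^i\|_2^2\le c$, and for controls that are constant on cells of length at least $d$ we have $d\|\Delta^i\|_\infty^2\le\|\Delta^i\|_2^2$.
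\end{remark}

\begin{remark}
Step~2 can always be carried out. With a point $X$ in place of $X^i(t)$, the strongly convex function \eqref{eq:step} has a unique minimiser $v(t,X)\in U$. It is measurable in $t$, because it lies in a closed set $A\subseteq U$ exactly when the minima over $A$ and $U$ agree. Adding the variational inequalities for $v=v(t,X)$ and $v'=v(t,X')$ gives
\[
2\varepsilon_i\|v-v'\|\le\|H_u(X,v',\lambda^{i-1})-H_u(X',v',\lambda^{i-1})\|.
\]
On bounded sets, $f(t,X,v(t,X))$ is thus Lipschitz in $X$, with constant a multiple of the integrable function $\mu+\mu^2/\varepsilon_i$. It also has linear growth, so the existence argument of Proposition~\ref{prop:tds} yields $x^i$ and $u^i=v(\cdot,X^i)$.
\end{remark}

\section{Two Examples on the Hypotheses}\label{sec:examples}

The first example shows that the acceptance test in Step~3 cannot replace the condition $\xi_1>0$. Take $n=m=1$, $[t_0,T]=[0,2]$, $U=[-2,2]$ and $\phi=0$. Let $(f,\ell)=(u,0)$ for $t\le1$ and $(f,\ell)=(0,V(x_0))$ for $t>1$, where $V$ is smooth, even and compactly supported, with $V'(b)=(3b+1)/2$ on $[1,2]$. Both assumptions hold, with $R=0$. Choose $C^i=1/2$ and $u^0\equiv2$. If a control equals a constant $b$ on $[0,1]$, its cost is $V(b)$, its co-state equals $V'(b)$ on $[0,1]$, and Step~2 replaces $b$ by $P_U(b-V'(b))$. Hence $u^i=b_i=(-1)^i(1+2^{-i})$ on $[0,1]$. The costs decrease strictly, so no control is rejected, and yet $\rho(u^i)=|b_{i+1}-b_i|>2$ for all $i$.

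The second example concerns grids. In Corollary~\ref{cor:cases}(ii) the iterates satisfy Step~2 almost everywhere, as they do in the argument for \cite[Corollary~6]{KCG}. The conclusion can fail for a scheme that minimises only at the grid nodes. Indeed, for $f=0$, $\ell=(u-t)^2$ and $U=[t_0,T]=[0,1]$, the only first-order optimal control is $u(t)=t$, which is not piecewise constant.

\section{Conclusions}

Under the assumptions of \cite{KCG}, with large and bounded penalties, the guarantees for the exact ESSA follow from one increment formula, the variational inequality of Step~2 and weak lower semicontinuity. The co-state equation is needed only for a uniform bound and an integration by parts. The same argument shows that every weak cluster point satisfies the PMP, including for running costs that couple the control with the delayed states. Errors due to time discretisation are not covered by this analysis.

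\end{document}
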